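# Minimax Regret for Incremental Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line classification in a taxonomy under the H-loss, with arbitrary instances and a linear noise model for the labels. For this problem Cesa-Bianchi, Gentile and Zaniboni (2006a) proved a regret bound that sums over all $N$ nodes, grows with the horizon $T$, and is quadratic in the inverse of the margin $\Delta$. We give a polynomial-time algorithm whose regret on a forest of $R$ trees in dimension $d$ is $O(R\frac d\Delta\ln\frac e\Delta)$ whenever $\Delta\le 1/\ln(eN)$. This bound depends neither on the horizon nor on the size or shape of the trees. It is optimal up to a constant factor for small margins on every forest with $R\le d/4$.

We also answer their question on regret against the Bayes optimal classifier. A second algorithm has regret $O(R\sqrt{dT}\ln^4(eNT))$ with no margin assumption, and $\Omega(R\sqrt{dT})$ is unavoidable on every forest when $d\ge4$ and $T$ is large.

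**Keywords:** hierarchical classification, on-line learning, H-loss, minimax regret, Bayes optimal classifier.

## 1. Introduction

In hierarchical classification the classes are the nodes of a forest, and each instance is labelled with a union of paths that start at roots. The H-loss charges a mistake at a node only when all its ancestors are classified correctly. Cesa-Bianchi et al. (2006a) train a regularized least squares estimator at each node, and compare the result with the top-down classifier that knows the true parameters. Their Theorem 2 bounds the cumulative regret by

$$16(1+1/e)\sum_{i=1}^N\frac{|\mathrm{SUB}(i)|}{\Delta_i^2}\,\Gamma_i .\tag{1}$$

Here $\mathrm{SUB}(i)$ is the subtree rooted at $i$, $\Delta_i$ is the smallest margin at $i$, and $\Gamma_i\le d\ln(1+T/d)$ is the expected log-determinant of the data seen by $i$. To our knowledge, (1) is still the best bound for this problem on general taxonomies. The top-down classifier is not Bayes optimal, and the same paper asks for a regret bound against the classifier that is. The latter was derived by Cesa-Bianchi et al. (2004) and studied experimentally by Cesa-Bianchi et al. (2006b).

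More is known for a single node. Work on selective sampling gives regret proportional to $1/\Delta$, up to factors polynomial in $d\ln T$ (Orabona and Cesa-Bianchi, 2011; Dekel et al., 2012), even for adaptively chosen instances. Bounds free of the horizon are known for finite classes under bounded noise (Ben-David et al., 2009; Wu et al., 2023). In linear models a tool for such bounds is the elliptical potential count (Lattimore and Szepesvári, 2020, Exercise 19.3; Gales et al., 2022; Kim et al., 2022), which we use too. The usual way to pass from one node to a tree is to add up node errors, as in (1) and in the analysis of probabilistic label trees (Beygelzimer et al., 2009; Wydmuch et al., 2018). This leaves a factor polynomial in $N$, however good the single-node bound is.

We show that a whole tree costs about as much as one node. There are three results.

1. Against the top-down classifier, the sum over the nodes of a tree in (1) becomes a maximum. The subtree sizes, the dependence on $T$ and one power of the margin also disappear (Theorem 3).
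2. Against the Bayes optimal classifier, the regret per tree is $\sqrt{dT}$ up to logarithmic factors (Theorem 9).
3. Both rates have matching lower bounds, which hold for trees of any size and shape (Theorem 13).

The reason is geometric. The empty multilabel costs at most 1 on a tree. If a classifier does better, then most of the labels it examines are nearly deterministic. In the linear model, the corresponding parameter vectors are then close to the instance up to sign, and hence close to one another. Only boundedly many hard decisions remain.

Sections 2 and 3 give the notation and the model. Section 4 makes the geometric argument precise. The main algorithm is described in Section 5 and analyzed in Section 6. Section 7 treats the Bayes optimal classifier, Section 8 proves the lower bounds, and Section 9 lists open problems. Technical lemmas are proven in the appendix.

## 2. Notation

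Instances are unit vectors in $\mathbb R^d$. The taxonomy $G$ is a forest with $N$ nodes and $R$ trees. We write $\mathrm{ROOT}(G)$ for its roots, and $\mathrm{PAR}(i)$, $\mathrm{CHILD}(i)$, $\mathrm{ANC}(i)$, $\mathrm{SUB}(i)$ for the parent, children, ancestors and subtree of $i$. Ancestors and descendants are strict, while $i\in\mathrm{SUB}(i)$. An *antichain* is a set of nodes none of which is an ancestor of another.

The indicator of a predicate $\phi$ is $\{\phi\}$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

A *multilabel* is a vector $y\in\{0,1\}^N$ such that $y_i=1$ implies $y_j=1$ for all $j\in\mathrm{ANC}(i)$. Its *examined* nodes $\mathrm{EX}(y)$ are those whose ancestors are all labelled 1. The H-loss is

$$\ell_H(y,v)=\sum_{i=1}^N\{y_i\ne v_i\ \wedge\ y_j=v_j\text{ for all }j\in\mathrm{ANC}(i)\}.$$

Fix an ordering of the children of each node. The *left order* on a tree is the depth-first preorder, and the *right order* is the preorder with all lists of children reversed. In either order, the *traversal* of $y$ lists the pairs $(i,y_i)$ for $i\in\mathrm{EX}(y)$. The nodes listed before $i$ are its *predecessors*. Each initial segment of a traversal determines the next node.

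## 3. The label model and the regret

We use the model of Cesa-Bianchi et al. (2006a) unchanged. An arbitrary sequence of instances $x_1,x_2,\dots$ is fixed in advance, and each node has an unknown unit vector $u_i$. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and then sees a random multilabel $V_t$. This is drawn top-down, independently across rounds. If $i$ is a root or its parent has label 1, we say that $i$ is *reached*, and $V_{i,t}$ is an independent Bernoulli variable with mean

$$p_i(x_t)=\frac{1+\Delta_{i,t}}2,\qquad \Delta_{i,t}=u_i^\top x_t .$$

Otherwise $V_{i,t}=0$. Node $i$ is reached with probability $\rho_i=\prod_{j\in\mathrm{ANC}(i)}p_j$. We omit the instance and the round when they are clear.

Let $L(y)=\mathbb E\,\ell_H(y,V)$. The *reference* multilabel $\bar y(x)$ is defined top-down by $\bar y_i=\{u_i^\top x\ge0\}$ on its examined nodes. The *Bayes* multilabel $y^*(x)$ is a minimizer of $L$ with the fewest ones. The two regrets are

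$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(\ell_H(\hat y_t,V_t)-\ell_H(\bar y(x_t),V_t)\big),\qquad 
\mathrm{Reg}^*_T=\mathbb E\sum_{t=1}^T\big(\ell_H(\hat y_t,V_t)-\ell_H(y^*(x_t),V_t)\big).$$

Both are additive over trees, and our algorithms treat the trees separately. In Sections 4–7, outside the theorem statements, $G$ is therefore one tree with root $o$ and $N$ nodes.

## 4. The structure of the expected H-loss

For $i\in\mathrm{EX}(y)$, the probability that $V_i\ne y_i$ given that $i$ is reached is

$$q_i(y,x)=\tfrac14\|w_i-x\|^2,\qquad w_i=(2y_i-1)u_i .$$

If $Q(x)$ is a sum of $n$ such terms, the triangle inequality in $\mathbb R^{nd}$ gives

$$\big|\sqrt{Q(x)}-\sqrt{Q(x')}\big|\le\tfrac12\sqrt n\,\|x-x'\|\le\sqrt{Q(x)}+\sqrt{Q(x')}.\tag{2}$$

We have $L(y)=\sum_{i\in\mathrm{EX}(y)}\rho_iq_i$ and $\mathbb P(V=y)=\prod_{i\in\mathrm{EX}(y)}(1-q_i)$. For $i\in\mathrm{EX}(y)$, let $L_i(y)$ be the expected loss within $\mathrm{SUB}(i)$ given that $i$ is reached. With $S_i=\sum_{k\in\mathrm{CHILD}(i)}L_k$,

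$$L_i=p_i\ \text{ if }y_i=0,\qquad L_i=1-p_i+p_iS_i\ \text{ if }y_i=1.\tag{3}$$

In particular $L(0)\le1$. Given an order, let $\pi_k$ be the product of $1-q_j$ over the predecessors $j$ of $k$ that are not ancestors of $k$.

**Lemma 1** *Let $y$ be a multilabel and $i,k\in\mathrm{EX}(y)$.*

*(a) $1-L_i\le\prod_{j\in\mathrm{EX}(y)\cap\mathrm{SUB}(i)}(1-q_j)$. Hence $L_i\ge q_i$, and $\rho_i(1-L_i)\le\rho_k$ if $k\in\mathrm{SUB}(i)$.*

*(b) If $L(y)<1$, then $\sum_{j\in A}L_j<1$ for every antichain $A\subseteq\mathrm{EX}(y)$.*

*(c) If $L(y)<1$, then $\pi_k>1/2$ in at least one order. If also $L_k\ge1/2$, this holds in both orders.*

**Proof.** Any disagreement within $\mathrm{SUB}(i)$ costs at least 1, which gives (a). By (3), $y_i=1$ implies $L_i\ge\min\{1,S_i\}$. Induction from the leaves yields $L_i\ge\min\{1,\sum_{j\in A\cap\mathrm{SUB}(i)}L_j\}$, which gives (b).

For (c), take the antichain formed by $k$ and the siblings of $k$ and of its ancestors. The nodes entering $\pi_k$ are the examined nodes in the subtrees of the siblings on one side. By (a) and (b), $(1-\pi_k^{\rm left})+(1-\pi_k^{\rm right})+L_k<1$. □

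Call $i$ *noisy* for $x$ if $|u_i^\top x|\le0.9$. A noisy node has $q_i\ge0.05$ whichever label it is given. Since $0.95^{14}<1/2$, a product $\pi_k>1/2$ involves at most 13 noisy nodes. Set $m=2000$ and $K=(m+1)2^{m+1}$.

**Lemma 2** *Fix $u_1,\dots,u_N$. For each order there is a family of at most $K$ sequences, called routes, and there is a set $\mathcal K$ of at most $2mK$ nodes, with the following property. In each order, every instance $x$ has a route such that:*

*(a) it is an initial segment of the traversal of $\bar y(x)$;*

*(b) it contains every node of $\mathrm{EX}(\bar y(x))$ with fewer than $m$ noisy predecessors;*

*(c) each of its nodes with $|u_i^\top x|\le1/20$ belongs to $\mathcal K$.*

**Proof.** Consider a decoder that knows the $u_i$ but not $x$, and rebuilds the traversal node by node. It queries the label of each node until it meets the first node $j$ that is not noisy. It is then told this fact and the label of $j$, and sets $w=(2\bar y_j-1)u_j$. The angle between $w$ and $x$ is less than $26^\circ$. At each later node $i$ it acts as follows.

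- If $|u_i^\top w|\le1/2$, it queries the label. Both $u_i$ and $-u_i$ are more than $34^\circ$ from $x$, so $i$ is noisy.
- Otherwise it outputs $\{u_i^\top w>0\}$. The vector $\pm u_i$ closer to $w$ is within $86^\circ$ of $x$, so this label is correct and $|u_i^\top x|>1/20$.

The decoder halts after its $m$-th query or at the end of the traversal. Its output is the route of $x$. Only noisy nodes are queried, so (a) and (b) hold.

The run is determined by the number of queries before $j$ (or the absence of $j$), the label of $j$, and $m$ answer bits. There are thus at most $K$ runs. Let $\mathcal K$ consist of the nodes queried in some run in either order. □

## 5. A guarded least squares algorithm

Given $\lambda>0$ and a set $\mathcal T$ of past rounds in which $i$ was reached, define

$$A=\lambda I+\sum_{\tau\in\mathcal T}x_\tau x_\tau^\top,\quad Z_\tau=x_t^\top A^{-1}x_\tau,\quad \hat\Delta_i=\sum_{\tau\in\mathcal T}Z_\tau(2V_{i,\tau}-1),\quad s_i=\sqrt{x_t^\top A^{-1}x_t}.\tag{4}$$

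As in Cesa-Bianchi et al. (2006a), the error splits into noise and bias:

$$\hat\Delta_i-\Delta_{i,t}=2\sum_{\tau\in\mathcal T}Z_\tau\big(V_{i,\tau}-p_i(x_\tau)\big)-\lambda u_i^\top A^{-1}x_t,\qquad \sum_\tau Z_\tau^2\le s_i^2,\quad |\lambda u_i^\top A^{-1}x_t|\le\sqrt\lambda\,s_i.\tag{5}$$

Our algorithm, G-RLS (Guarded Regularized Least Squares), uses $\lambda=1$ and all past rounds in which $i$ was reached. Let $\omega_i=4s_i\sqrt{\ln(eN/s_i)}$ and $\gamma=1/4000$. Call $i$ *ready* if $\omega_i\le\gamma$.

> **Algorithm G-RLS, round $t$.**
>
> 1. Visit the root. Visit the children of a visited node $i$ if $i$ is ready and $\hat\Delta_i>\omega_i$.
> 2. *Mark* each visited ready node with $|\hat\Delta_i|\le0.91$. A *head* is a marked node with no marked ancestor. A head with at least 80 marked descendants is *cut*. Let $F$ be the set of visited nodes with no cut ancestor. A ready node $i\in F$ is *open* if $|\hat\Delta_i|\le\omega_i$.
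> 3. Predict $0$ if some node of $F$ is not ready, or there are at least 25 heads, or at least three nodes are cut or open.
> 4. Otherwise, label cut nodes 0, label the subtree of each open node by the test below, and give every other $i\in F$ the label $\{\hat\Delta_i>0\}$. All remaining nodes get 0.

The test labels an open node 1 only when its descendants add little risk. A *pattern* at $i$ is a multilabel $z$ of the tree $\mathrm{SUB}(i)$ with $z_i=1$. Put $n(z)=|\mathrm{EX}(z)|-1$.

> **Test at node $i$.** If $\hat\Delta_i<s_i$, label the subtree 0. Otherwise set $\theta=16\hat\Delta_i$ and $M=\lceil 2\theta^{-1}\ln(eN/s_i)\rceil$.
>
> The *window* of $z$ consists of the rounds $\tau<t$ with $V_{i,\tau}=1$ and $n(z)\|x_\tau-x_t\|^2\le16\theta$. The pattern *passes* if its window has at least $M$ rounds, and $V_\tau$ differs from $z$ on $\mathrm{SUB}(i)$ in at most $18\theta M$ of the first $M$ of them.
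>
> Output a passing pattern if there is one. Otherwise label the subtree 0.

At an open node $\theta\le1/250$, so a passing pattern is the restriction of a past multilabel. Each round therefore takes time polynomial in $N$, $d$ and $t$. The algorithm knows neither $T$ nor the margins.

## 6. Analysis

Let $\Delta_i=\min_{t\le T}|\Delta_{i,t}|$, assumed positive. Let

$$\Gamma_i=\mathbb E\ln\det\Big(I+\sum_{t\le T}\{i\text{ is reached in round }t\}\,x_tx_t^\top\Big)$$

be the spectral quantity appearing in (1).

**Theorem 3** *For every forest, all unit vectors $u_i$ and $x_t$, and every $T\geq1$, G-RLS satisfies*

$$\mathrm{Reg}_T\le C\sum_{o\in\mathrm{ROOT}(G)}\ \max_{i\in\mathrm{SUB}(o)}\Phi_i,\qquad \Phi_i=\frac1{\delta_i}\min\Big\{\Gamma_i,\ d\ln\frac e{\delta_i}\Big\},$$

*where $\delta_i=\min\{\Delta_i,\,1/\ln(e|\mathrm{SUB}(o)|)\}$ for $i\in\mathrm{SUB}(o)$. In particular, if all margins are at least $\Delta$ and $\Delta\le1/\ln(eN)$, then*

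$$\mathrm{Reg}_T\le C\,R\,\frac d\Delta\ln\frac e\Delta .$$

**Remark 4** Up to the constant, this bound is never larger than (1). Indeed, $\Gamma_i\le\Gamma_o$ gives $\Phi_i\le\Gamma_i/\Delta_i+|\mathrm{SUB}(o)|\,\Gamma_o$.

**Remark 5** The size of a tree enters only through the cap on $\delta_i$. It has no effect on the bound $CR\frac d\Delta\ln\frac e\Delta$ until the tree has about $e^{1/\Delta}$ nodes.

**Remark 6** The thresholds were chosen to keep the proof short. The constant $C$ contains the factor $K$ of Lemma 2 and is astronomically large. Both our upper bounds are statements about rates.

**Proof of Theorem 3.** Let $\Phi=\max_i\Phi_i$ and $\psi_\delta(s)=\min\{s^2/\delta,\ s^4/\delta^3\}$. We begin with a form of the elliptical potential count, proven in the appendix.

**Lemma 7** *For any finite sequence of unit vectors, let $s_t^2=x_t^\top(I+\sum_{\tau<t}x_\tau x_\tau^\top)^{-1}x_t$. For $0<\delta\le1$,*
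$$\sum_t\psi_\delta(s_t)\le\frac C\delta\min\Big\{\ln\det\Big(I+\sum_tx_tx_t^\top\Big),\ d\ln\frac e\delta\Big\}.$$

Applying this to the rounds in which $i$ is reached gives

$$\mathbb E\sum_t\rho_i\,\psi_{\delta_i}(s_i)\le C\Phi_i,\qquad\text{and hence}\qquad \mathbb E\sum_t\rho_is_i^4\le C\Phi_i.\tag{6}$$

Let $\mathcal F_k$ be generated by the labels, in all rounds, of the nodes outside $\mathrm{SUB}(k)$. By (5) and Hoeffding's (1963) inequality, for $a\ge1$,

$$\mathbb P\big(|\hat\Delta_k-\Delta_{k,t}|>as_k\mid\mathcal F_k\big)\le2e^{-(a-1)^2/2}\le4e^{-a^2/4}.\tag{7}$$

Call $k$ *bad* in round $t$ if $|\hat\Delta_k-\Delta_{k,t}|>\omega_k$, and *good* otherwise. By (7) and (6),

$$\mathbb P(k\text{ bad}\mid\mathcal F_k)\le(s_k/N)^4,\qquad \mathbb E\sum_t\mathcal B_t\le C\Phi\quad\text{for }\ \mathcal B_t=N\sum_k\rho_k\{k\text{ bad}\}.\tag{8}$$

Write $\bar y=\bar y(x_t)$ and $r_t=L(\hat y_t)-L(\bar y)$. We use the following facts repeatedly.

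- A visited node whose ancestors are all good lies in $\mathrm{EX}(\bar y)$.
- A visited node that is good, ready and noisy is marked.
- A good marked node has $p_i\in[0.04,0.96]$, and a good open node has $|\Delta_{i,t}|\le2\gamma$.
- If a cut node $i\in\mathrm{EX}(\bar y)$ and its visited descendants are good, Lemma 1(a) gives

$$L_i(\bar y)\ge1-0.96^{80}\ge0.96\ge p_i.\tag{9}$$

*Rounds decided in step 3.* Here $r_t\le1-L(\bar y)\le\mathbb P(V_t=\bar y)$, and we may assume $L(\bar y)<1$. If some visited node is bad, take a topmost one, $k$. Then $k\in\mathrm{EX}(\bar y)$ and $r_t\le\rho_k\le\mathcal B_t$.

Suppose that all visited nodes are good. The heads form an antichain with $L_i(\bar y)\ge0.04$. The cut and open nodes form an antichain with $L_i(\bar y)\ge1/3$. Lemma 1(b) rules out the last two conditions of step 3, so some $k\in F$ is not ready.

The ancestors of $k$ are ready and not cut, so at most 80 of them are noisy. By Lemma 1(c), in one of the orders $k$ has at most $80+13$ noisy predecessors. It therefore lies on the route $\sigma$ of $x_t$ in that order.

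Say that a multilabel *follows* $\sigma$ if its traversal starts with $\sigma$. Compute $s_{\sigma,t}$ as in (4), with $\lambda=1$, from the past rounds whose multilabel follows $\sigma$. Node $k$ was reached in all of them, so $s_{\sigma,t}\ge s_k$. Since $\omega_k>\gamma$ and $s^2\ln(1/s)\le s$, we have $s_k^2\ge c/\ln(eN)\ge c\delta_o$. Thus $\psi_{\delta_o}(s_{\sigma,t})\ge c$, and

$$r_t\le C\sum_{\text{routes }\sigma}\mathbb P(V_t\text{ follows }\sigma)\,\psi_{\delta_o}(s_{\sigma,t}).$$

For each of the at most $2K$ routes, apply Lemma 7 to the rounds that follow it. The right-hand side has expected sum at most $C\Phi_o$.

*The test.* For a pattern $z$ at $i$, let $Q(z,x)=\sum_{k\in\mathrm{EX}(z)\setminus\{i\}}q_k(z,x)$. Then

$$1-e^{-Q(z,x)}\le S_i(z)\le Q(z,x).\tag{10}$$

At most one pattern has $Q(z,x)<1/2$, since such a pattern labels every examined descendant $k$ of $i$ by the sign of $u_k^\top x$.

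Let $\mathcal E_i$ be the event that $s_i\le\hat\Delta_i\le\gamma$ and the test, if run, errs in one of two ways: a pattern with $Q(z,x_t)>121\theta$ passes, or a pattern with $Q(z,x_t)\le\theta$ and a window of at least $M$ rounds does not pass. The next lemma is proven in the appendix.

**Lemma 8** *$\mathbb P(\mathcal E_i\mid\mathcal F_i)\le(s_i/N)^4$.*

Two further costs arise at an open node. The first is estimation error. Put $\eta_i=|\hat\Delta_i-\Delta_{i,t}|+s_i$ and $\xi_i=\eta_i\{\eta_i\ge\delta_i/2\}$. Since $\xi_i\le\min\{2\eta_i^2/\delta_i,\,8\eta_i^4/\delta_i^3\}$, (7) gives $\mathbb E[\xi_i\mid\mathcal F_i]\le C\psi_{\delta_i}(s_i)$.

The second is the wait for a window to fill. Let $z_t$ be the reference multilabel of the tree $\mathrm{SUB}(i)$ at $x_t$. Call round $t$ *tight* for $i$ if

$$0<\Delta_{i,t}\le2\gamma\quad\text{and}\quad Q(z_t,x_t)<4\Delta_{i,t}.$$

Group the tight rounds by $z_t$ and $\lfloor\log_2\Delta_{i,t}\rfloor$. In a tight round, $i$ is the only noisy node of $\mathrm{EX}(z_t)$. Lemma 2 applied to $\mathrm{SUB}(i)$ leaves at most $K$ values of $z_t$, so there are at most $C\ln(e/\delta_i)$ groups.

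Call a tight round *early* if fewer than $4/(\delta_i\Delta_{i,t})$ earlier rounds of its group have $V_{i,\tau}=1$. Each group contributes at most $9/\delta_i$ to $\sum_{t\text{ early}}\Delta_{i,t}V_{i,t}$. If $i$ is reached $n$ times in all, this sum is therefore at most

$$\min\Big\{n,\ \frac C{\delta_i}\ln\frac e{\delta_i}\Big\}\le\frac C{\delta_i}\min\Big\{\ln(1+n),\ \ln\frac e{\delta_i}\Big\},$$

as one sees by separating the cases $n\le1/\delta_i$ and $n>1/\delta_i$. The log-determinant defining $\Gamma_i$ is at least $\ln(1+n)$. Moreover, being early is determined by the past, and $\rho_i\le2\,\mathbb P(V_{i,t}=1)$ in tight rounds. Together with (6), this gives

$$\mathbb E\sum_t\rho_i\zeta_i\le C\Phi_i\qquad\text{for }\ \zeta_i=1936\,\xi_i+\Delta_{i,t}\{t\text{ is early for }i\}.\tag{11}$$

We claim that if $i\in\mathrm{EX}(\bar y)$ is a good open node labelled in step 4, and $\mathcal E_i$ does not occur, then

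$$L_i(\hat y_t)-L_i(\bar y)\le\zeta_i.\tag{12}$$

Suppose first that the test outputs a pattern $z$. Then $Q(z,x_t)\le121\theta<1/2$. If $\bar y_i=1$, then $z=z_t$ and the difference is zero. If $\bar y_i=0$, then $\eta_i\ge\hat\Delta_i+|\Delta_{i,t}|\ge\delta_i$. By (3) and (10), the difference is at most $|\Delta_{i,t}|+121\theta\le1936\,\xi_i$.

Suppose next that the test outputs 0. We may assume $\bar y_i=1$, so the difference is $\Delta_{i,t}-p_iS_i(z_t)\le\Delta_{i,t}$. If $\eta_i\ge\Delta_{i,t}/2$, it is at most $2\xi_i$. If $t$ is not tight, (10) gives $S_i(z_t)\ge2\Delta_{i,t}$, and the difference is at most zero.

In the remaining case $t$ is tight and $s_i<\Delta_{i,t}/2<\hat\Delta_i$. Then $\theta>8\Delta_{i,t}$, so $z_t$ can only have failed because its window has fewer than $M$ rounds. Every round $\tau$ in the group of $t$ has $Q(z_t,x_\tau)<\theta$. By (2), the window contains all earlier rounds of the group with $V_{i,\tau}=1$. Also,

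$$\Delta_{i,t}^2/4<\omega_i^2\le16Ns_i,\qquad\text{so}\qquad \ln(eN/s_i)\le6\ln(eN/\delta_i)\le12/\delta_i .$$

Hence $M\le4/(\delta_i\Delta_{i,t})$, and $t$ is early. This proves (12).

*Rounds decided in step 4.* Let $\mathcal D$ consist of the topmost nodes among the bad, cut and open nodes of $F$. Outside their subtrees $\hat y_t$ agrees with $\bar y$, so

$$r_t=\sum_{i\in\mathcal D}\rho_i\big(L_i(\hat y_t)-L_i(\bar y)\big).$$

A bad $i$ contributes at most $N\rho_i$. A good cut $i$ contributes at most zero by (9), unless it has a bad visited descendant. In that case, for a topmost such descendant $k$, it contributes at most $\rho_i(1-L_i(\bar y))\le\rho_k$. These contributions add up to at most $\mathcal B_t$.

It remains to limit the set of nodes at which (12) is used. Suppose that no node is bad, and let $i$ be open. Then $F\subseteq\mathrm{EX}(\bar y)$, and every node of $\mathrm{EX}(\bar y)\setminus F$ descends from a cut or open node. There is at most one such node besides $i$, and $i$ precedes it in one of the orders. In that order all predecessors of $i$ lie in $F$, which contains at most $24\cdot80<m$ noisy nodes. Lemma 2 gives $i\in\mathcal K$.

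So if a good open node $i\in\mathcal D$ is not in $\mathcal K$, some node $k$ is bad. This $k$ is neither $i$ nor an ancestor of $i$. Therefore

$$r_t\le\mathcal B_t+N\sum_i\rho_i\{\mathcal E_i\}+\sum_{i\in\mathcal K}\rho_i\zeta_i+\sum_k\sum_{i\notin\mathrm{SUB}(k)}\rho_i\zeta_i\{k\text{ bad}\}.$$

The first three terms have expected sum at most $C\Phi$, by (6), (8), (11), Lemma 8 and $|\mathcal K|\le2mK$. In the last term, $\zeta_i$ depends only on the labels of $i$ and its parent, so it is $\mathcal F_k$-measurable. By (8) and (11), this term has expected sum at most $N^2\cdot N^{-4}\cdot C\Phi$. Adding the two kinds of rounds completes the proof. □

## 7. Regret against the Bayes optimal classifier

To compete with $y^*$, the learner must estimate the losses of whole subtrees. Our second algorithm, P-RLS, trains each node on nearby instances only, which keeps the total label variance small. It chooses among multilabels by an upper confidence bound on their loss. This is the pessimistic rule familiar from off-line reinforcement learning (Jin et al., 2021). Let $B=4\ln(eNT)$ and $\beta=200B^{5/2}$.

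> **Algorithm P-RLS, round $t\le T$.**
>
> 1. A multilabel $y$ is a *candidate* if $y=V_\tau=V_{\tau'}$ for two distinct past rounds, with $|\mathrm{EX}(y)|\,\|x_\tau-x_t\|^2\le16B$.
> 2. For each candidate $y$ and each $k\in\mathrm{EX}(y)$, let $n_k\ge1$ be the smaller of the positions of $k$ in the two traversals of $y$. Compute (4) with $\lambda=N^{-2}$, from the past rounds in which $k$ was reached and $n_k\|x_\tau-x_t\|^2\le40B$.
> 3. Substitute $\hat p_k=(1+\hat\Delta_k)/2$, without clipping, in the formulas for $\rho_k$ and $L(y)$. This gives $\hat\rho_k$ and $\hat L(y)$. Set $b(y)=\max_{k\in\mathrm{EX}(y)}|\hat\rho_k|s_k$ and $U(y)=\hat L(y)+\beta b(y)$.
> 4. If some candidate has $U(y)\le1$, predict a candidate minimizing $U$. Otherwise predict 0.

This algorithm also runs in polynomial time.

**Theorem 9** *For every forest, all unit vectors $u_i$ and $x_t$, and every $T\ge1$, P-RLS satisfies*
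$$\mathrm{Reg}_T^*\le C\,R\sqrt{dT}\,\ln^4(eNT).$$
*If, in every round and on every tree, each nonoptimal multilabel has excess expected loss at least $g>0$, then also $\mathrm{Reg}_T^*\le CRd\ln^8(eNT)/g$.*

**Proof.** Let $r_t=L(\hat y_t)-L(y^*(x_t))\in[0,N]$ on one tree. Both claims follow from

$$\mathbb E\sum_tr_t^2\le CdB^8,\tag{13}$$

the first by Cauchy–Schwarz and the second because $r_t\le r_t^2/g$. We first show that $y^*$ is $\bar y$ with at most one subtree removed.

**Lemma 10** *Let $y^*=y^*(x)$ satisfy $L(y^*)<1$, and compute $\pi_k$ for $y^*$.*

*(a) If $k\in\mathrm{EX}(y^*)$ and $\pi_k>1/2$ in some order, then $k$ lies on the route of $x$ in that order. Before $k$, this route agrees with the traversal of $y^*$.*

*(b) At most one $j\in\mathrm{EX}(y^*)$ has $y_j^*\ne\bar y_j(x)$. Such a $j$ has $y^*_j=0$, and $\pi_j>1/2$ in both orders.*

*(c) The two routes of $x$, together with $j$ or its absence, determine $y^*$.*

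**Proof.** If $y_i^*=1$, labelling $\mathrm{SUB}(i)$ with zeros strictly increases the loss. Hence $1-p_i\le L_i<p_i$, and $p_i>1/2$.

If $k$ has $a\ge1$ noisy ancestors and $i$ is the topmost one, Lemma 1(a) gives $0.05\le1-p_i<1-L_i\le0.95^a$. So $a\le58$. When $\pi_k>1/2$, every other predecessor $l$ has $q_l<1/2$, and at most 13 of them are noisy. Thus all predecessors of $k$ carry their reference labels, and (a) follows from Lemma 2.

A node $j$ as in (b) must have $y_j^*=0$ and $L_j=p_j\ge1/2$. Such nodes form an antichain, so (b) follows from Lemma 1(b,c). Finally, by Lemma 1(c) and part (a), each examined node lies on one of the two routes. Except at $j$, it carries the label shown there. This gives (c). □

The next two lemmas are proven in the appendix.

**Lemma 11** *With probability at least $1-1/(N^2T)$, in every round, every candidate $y$ satisfies $|\hat L(y)-L(y)|\le\beta b(y)$, and $|\hat\rho_k-\rho_k|\le\beta b(y)$ for all $k\in\mathrm{EX}(y)$.*

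For a fixed route $\sigma$, let $q_l(x)$ be the error probability of its $l$-th entry. For $1\le n\le|\sigma|+1$, let $W_n(x)=\prod_{l<n}(1-q_l(x))$. This is the probability that $V$ agrees with $\sigma$ before position $n$. Call $(n,x)$ *live* if $W_n(x)\ge e^{-B}$.

**Lemma 12** *The positions occurring in live pairs can be partitioned into at most $45B^2$ intervals, called blocks, with the following properties. If $(n,x)$ and $(n',x')$ are live and $n,n'$ lie in the same block $I$, then*
$$n\|x-x'\|^2\le40B\qquad\text{and}\qquad W_{\max I}(x)\ge W_n(x)/2.$$
*Moreover, $\sum_l\sup\{q_l(x):(l+1,x)\text{ is live}\}\le22B^2$, where an empty supremum is 0.*

Failure of the event in Lemma 11 contributes at most 1 to (13). The bounds on $r_t$ below are on that event. There $L(\hat y_t)\le1$, and $L(\hat y_t)\le U(y)$ for every candidate $y$. Writing $y_t^*=y^*(x_t)$,

$$r_t\le1-L(y_t^*)\le\mathbb P(V_t=y_t^*)\le\rho_k\qquad\text{for all }k\in\mathrm{EX}(y_t^*).\tag{14}$$

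Call $t$ *regular* if $L(y_t^*)<1$ and $\mathbb P(V_t=y_t^*)\ge e^{-B}$. This is a deterministic property. The other rounds contribute at most $Te^{-2B}\le1$.

*Regular rounds in which $y_t^*$ is not a candidate.* Fix $y$, and consider the regular rounds with $y_t^*=y$. In each of them $\sum_{k\in\mathrm{EX}(y)}q_k\le B$. By (2), once $V_t=y$ has occurred in two of these rounds, $y$ is a candidate in all later ones. Let $\bar P(y)$ be the largest value of $\mathbb P(V_t=y)$ in these rounds. Since $r_t^2\le\bar P(y)\,\mathbb P(V_t=y)$, the expected contribution of $y$ to (13) is at most $2\bar P(y)$.

To sum over $y$, fix a pair of routes as in Lemma 10(c). The multilabel without an exceptional node has probability at most 1. Otherwise let $l$ be the position of $j$ on the left route, where $j$ has label 1. Since $p_j\ge1/2$,

$$e^{-B}\le\mathbb P(V_t=y)\le W_l(x_t)(1-p_j)\le W_{l+1}(x_t).$$

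So $(l+1,x_t)$ is live, and $\mathbb P(V_t=y)\le1-p_j=q_l(x_t)$. Lemma 12 gives $\sum_y\bar P(y)\le K^2(1+22B^2)$.

*Regular rounds in which $y_t^*$ is a candidate.* With $s_k$ and $b$ computed for $y_t^*$, we claim that

$$r_t\le4\beta\max_{k\in\mathrm{EX}(y_t^*)}\rho_k\min\{1,s_k\}.\tag{15}$$

If some $s_k>1/(2\beta)$, this follows from (14). Otherwise $b\le\max_k(\rho_k+\beta b)s_k\le\max_k\rho_ks_k+b/2$, while $r_t\le U(y_t^*)-L(y_t^*)\le2\beta b$. This proves (15).

Let $I$ be a block of a route. Say that round $\tau$ *feeds* $I$ if $(n,x_\tau)$ is live for some $n\in I$, and $V_\tau$ agrees with the route before position $\max I$. Compute $s_{I,t}$ as in (4), with $\lambda=N^{-2}$, from the past rounds that feed $I$.

Take the maximizing $k$ in (15), and an order with $\pi_k>1/2$. By Lemma 10(a), $k$ has a position $n\ge n_k$ on the route of $x_t$, and

$$W_n(x_t)=\rho_k\pi_k\ge\max\{\rho_k/2,\ e^{-B}\}.$$

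Let $I$ be the block containing $n$. By Lemma 12, round $t$ feeds $I$ with probability at least $\rho_k/4$, and every past round that feeds $I$ is used to train $k$. Hence $s_k\le s_{I,t}$, and

$$r_t^2\le64\beta^2\sum_I\mathbb P(t\text{ feeds }I)\min\{1,s_{I,t}^2\}.$$

The sum runs over the at most $90KB^2$ blocks of all routes. For each block, inequality (17) of the appendix bounds the sum of $\min\{1,s_{I,t}^2\}$ over the feeding rounds by $2d\ln(1+N^2T)\le2dB$. The expected total is at most $C\beta^2dB^3\le CdB^8$, which proves (13). □

## 8. Lower bounds

**Theorem 13** *Fix any forest, any $d\ge4$, and any learner, possibly randomized.*

*(a) If $R\le d/4$, $0<\Delta\le1/(256Nd)$ and $T\ge d\Delta^{-2}\ln(1/\Delta)$, there are unit vectors $u_i,x_t$ with all margins at least $\Delta$ such that $\mathrm{Reg}_T\ge cR\frac d\Delta\ln\frac1\Delta$.*

*(b) If $T\ge256Nd^2$, there are unit vectors $u_i,x_t$ such that $\mathrm{Reg}_T^*\ge cR\sqrt{dT}$.*

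In the range of (a), Theorems 3 and 13 show that the minimax regret is $\Theta(R\frac d\Delta\ln\frac1\Delta)$.

**Proof.** We use Assouad's method (see Tsybakov, 2009) at $J\geq1$ scales, where

$$4^{J+1}\Delta\sqrt{Nd}\le1.\tag{16}$$

In particular $\Delta\le1/32$. Let $D=\lceil d/4\rceil$, and take orthonormal vectors $\mathbf e_*,\mathbf e_0,\mathbf e_1,\dots,\mathbf e_D,\mathbf f_1,\dots,\mathbf f_R$. When $J=1$ the $\mathbf f_\nu$ are omitted throughout, so no condition on $R$ is needed.

Draw independent uniform signs $\varepsilon_{\nu,j,l}$ for $1\le\nu\le R$, $1\le j\le D$, $1\le l\le J$. Put $a_{\nu,j}=\sum_l\varepsilon_{\nu,j,l}4^{-l}$, and let $a_{\nu,j}^{<l}$ be the sum of the first $l-1$ terms. In tree $\nu$ choose a leaf, and give it the vector

$$\tfrac12\mathbf f_\nu+D^{-1/2}\sum_{j=1}^Da_{\nu,j}\mathbf e_j,$$

completed to unit length along $\mathbf e_0$. Give its ancestors the vector $\mathbf e_*$, and all other nodes $-\mathbf e_*$.

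The rounds come in phases $(j,l)$, in lexicographic order, each of length $n=\lfloor1/(36\Delta^2)\rfloor$. The instance of phase $(j,l)$ is

$$2\cdot4^l\Delta\Big(\sqrt D\,\mathbf e_j-2\sum_\nu a_{\nu,j}^{<l}\mathbf f_\nu\Big),$$

completed to unit length by a positive multiple of $\mathbf e_*$. By (16), the displayed vector has squared norm at most $1/(4N)$. Any further rounds repeat the last instance.

The chosen leaf of tree $\nu$ has margin $2\Delta\sum_{l'\ge l}\varepsilon_{\nu,j,l'}4^{l-l'}$. This has sign $\varepsilon_{\nu,j,l}$ and absolute value in $[4\Delta/3,8\Delta/3]$. Every other node, when reached, takes its less likely label with probability at most $1/(8N)$, so its margin exceeds $\Delta$.

With probability at least $7/8$, the multilabel on tree $\nu$ is therefore the path to the chosen leaf, with or without that leaf. The reference is one of these two, and has expected loss at most $5/8$. The other costs at least $\frac78\cdot\frac43\Delta$ more. Any third prediction has expected loss at least $7/8$. So the reference is Bayes optimal, and every deviation from it costs at least $\Delta$.

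Now flip one sign $\varepsilon_{\nu,j,l}$. Up to the end of phase $(j,l)$ the instances are unchanged. The only margins that change are those of one leaf in the phases $(j,l')$ with $l'\le l$, and they change by $4\Delta\cdot4^{l'-l}$. Two Bernoulli labels with margins $\mu,\mu'$ have Kullback–Leibler divergence at most $(\mu-\mu')^2/(1-\mu'^2)$. The two histories thus have divergence at most $18n\Delta^2\le1/2$.

By Pinsker's inequality, in each round of the phase the learner deviates from the reference on tree $\nu$ with probability at least $1/4$, on average over the signs. For some choice of signs, both regrets are at least $RDJn\Delta/4\ge cRdJ/\Delta$.

For (a), take $J=\lceil\log_4\Delta^{-1/2}\rceil$. For (b), take $J=1$ and $\Delta=\sqrt{d/T}$. In both cases (16) holds and $DJn\le T$. □

## 9. Conclusions and open problems

Under the H-loss and the linear label model, the regret is governed by the number of trees in the taxonomy. We determined its minimax order against the top-down classifier for small margins and $R\le d/4$. Against the Bayes optimal classifier we determined it for long horizons, up to logarithmic factors.

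Several questions remain. The constant in Lemma 2 should be reduced before the bounds can have numerical meaning, and we have not tested the algorithms on data. We do not know whether the logarithms in Theorem 9 are necessary, or whether one algorithm attains both upper bounds. Finally, our proofs use unit costs, the linear link, and instances fixed in advance. Weighted H-losses, logistic models and adaptive instances may depend differently on the taxonomy.

## References

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

A. Beygelzimer, J. Langford, Y. Lifshits, G. Sorkin, and A. Strehl. Conditional probability tree estimation analysis and algorithms. In *UAI*, 2009.

N. Cesa-Bianchi, C. Gentile, A. Tironi, and L. Zaniboni. Incremental algorithms for hierarchical classification. In *NIPS 17*, pages 233–240, 2004.

N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Incremental algorithms for hierarchical classification. *Journal of Machine Learning Research*, 7:31–54, 2006a.

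N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Hierarchical classification: combining Bayes with SVM. In *ICML*, 2006b.

O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13:2655–2697, 2012.

D.A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

S. Gales, S. Sethuraman, and K.-S. Jun. Norm-agnostic linear bandits. In *AISTATS*, 2022.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? In *ICML*, 2021.

Y. Kim, I. Yang, and K.-S. Jun. Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. In *NeurIPS*, 2022.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

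F. Orabona and N. Cesa-Bianchi. Better algorithms for selective sampling. In *ICML*, 2011.

A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

C. Wu, A. Grama, and W. Szpankowski. Robust online classification: from estimation to denoising. arXiv:2309.01698, 2023.

M. Wydmuch, K. Jasinska, M. Kuznetsov, R. Busa-Fekete, and K. Dembczyński. A no-regret generalization of hierarchical softmax to extreme multi-label classification. In *NeurIPS*, 2018.

## Appendix

### Proof of Lemma 7

Take $n$ unit vectors, and let $s_t^2=x_t^\top(\lambda I+\sum_{\tau<t}x_\tau x_\tau^\top)^{-1}x_t$. The matrix determinant lemma and $\min\{1,a\}\le2\ln(1+a)$ give the standard bound

$$\sum_t\min\{1,s_t^2\}\le2\ln\det\Big(I+\lambda^{-1}\sum_tx_tx_t^\top\Big)\le2d\ln\Big(1+\frac n{\lambda d}\Big).\tag{17}$$

For $\lambda=1$ we have $s_t\le1$, and the log-determinant bound of the lemma follows.

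Now fix $a\in(0,1]$, and keep only the $n$ vectors with $s_t\ge a$. Deleting the others can only increase their values of $s_t$. By (17), $na^2\le2d\ln(1+n/d)\le2\sqrt{nd}$, so $n\le4d/a^4$. A second use of (17) gives $\sum_ts_t^2\{s_t\ge a\}\le8d\ln(e/a)$. It remains to sum over $t$ the inequality

$$\psi_\delta(s_t)\le\frac{s_t^2}\delta\sum_{l\ge0}4^{-l}\{s_t\ge2^{-l-1}\delta\}.\qquad\square$$

### Proof of Lemma 8

Condition on the labels of all nodes other than the descendants of $i$. This fixes $\theta$, $M$ and all windows. We may assume $s_i\le\hat\Delta_i\le\gamma$, so that $s_i\le\theta\le1/250$ and $M\ge500$.

In the rounds $\tau$ of its window, a pattern $z$ is mismatched independently, with probability between $1-e^{-Q(z,x_\tau)}$ and $Q(z,x_\tau)$. By (2), $|\sqrt{Q(z,x_\tau)}-\sqrt{Q(z,x_t)}|\le2\sqrt\theta$.

At most one pattern has $Q(z,x_t)\le\theta$. Its mismatch probabilities are at most $9\theta$. By the multiplicative Chernoff bound, it has more than $18\theta M$ mismatches in $M$ rounds with probability at most $e^{-3\theta M}$.

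If $Q(z,x_t)>121\theta$, the mismatch probabilities are at least $1-e^{-81\theta}\ge67\theta$. A passing pattern matches at least one of its $M$ rounds, and its window depends only on $n(z)$. Fix the value of $n(z)$ and the matching round, in at most $NM$ ways, and condition on the pattern observed in that round. If it is of the present kind, its expected number of mismatches in the other $M-1$ rounds is some $\mu\ge60\theta M$. It passes only if there are at most $\mu/2$ mismatches, which has probability at most $e^{-\mu/8}\le e^{-7\theta M}$.

Since $e^{-\theta M}\le(s_i/eN)^2$ and $Me^{-\theta M}\le1/\theta\le1/s_i$, the total probability is at most

$$(s_i/eN)^6+(N/s_i)(s_i/eN)^{12}\le(s_i/N)^4.\qquad\square$$

### Proof of Lemma 11

For $\tau\ne\tau'$, the probability that $V_\tau=V_{\tau'}=y$ for some $y$ with $\mathbb P(V_\tau=y)<e^{-B}$ is at most $e^{-B}$. Exclude these events, at a total cost of $T^2e^{-B}$. By (2), every candidate in round $t$ then belongs to the deterministic set

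$$\mathcal Y_t=\Big\{y:\ \max_{\tau\le T}\mathbb P(V_\tau=y)\ge e^{-B},\ \sum_{k\in\mathrm{EX}(y)}q_k(y,x_t)\le9B\Big\},$$

which has at most $Te^B$ elements.

Fix $t$ and $y\in\mathcal Y_t$, and compute the estimates for $y$ whether or not it is a candidate. Unrolling (3) gives

$$\hat L(y)-L(y)=\sum_{k\in\mathrm{EX}(y)}\hat\rho_k\,g_k\,(\hat p_k-p_k),\tag{18}$$

where $g_k=1$ if $y_k=0$, and $g_k=S_k-1$ if $y_k=1$. These coefficients are deterministic, and $|g_k|\le9B$. Telescoping the product writes each $\hat\rho_j-\rho_j$ in the same form, with deterministic $g_k\in[0,1]$.

Consider any one of these at most $N+1$ sums, and substitute (5). Since $\sqrt\lambda=1/N$, the bias terms add up to at most $4.5B\,b(y)$. For the noise terms, fix $h>0$ and consider

$$X_h=\sum_k\{|\hat\rho_k|s_k\le h\}\,\hat\rho_kg_k\sum_\tau Z_{k,\tau}\big(V_{k,\tau}-p_k(x_\tau)\big),$$

where $\tau$ runs over the training rounds of $k$, with weights $Z_{k,\tau}$ from (4).

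Reveal the labels node by node from the root down, and round by round within a node. The coefficients at $k$ depend only on the labels of its ancestors. So $X_h$ is a sum of martingale differences, each bounded by $a=9Bh$. In a training round, the variance of $V_{k,\tau}$ is at most

$$q_k(y,x_\tau)\le2q_k(y,x_t)+20B/n_k .$$

Since $\sum_k1/n_k\le2\ln(eN)\le B/2$ and $B\geq4$, the total conditional variance is at most $v=15B^2a^2$. Freedman's (1975) inequality states that $\mathbb P(|X_h|\ge u)\le2\exp(-u^2/(2v+2au/3))$. Hence

$$\mathbb P\big(|X_h|\ge99B^{5/2}h\big)\le2e^{-3B}.$$

We always have $s_o\ge T^{-1/2}$, $s_k\le N$ and $|\hat p_k|\le NT$, so $T^{-1/2}\le b(y)\le(NT)^N$. Take a union bound over the at most $4N^2T$ powers of two $h\in[T^{-1/2},2(NT)^N]$. For the one with $b(y)\le h<2b(y)$, all the indicators in $X_h$ equal 1. The sum is then at most $(198B^{5/2}+4.5B)\,b(y)\le\beta b(y)$ in absolute value.

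Over all rounds, multilabels and sums, the failure probability is at most

$$T^2e^{-B}+16N^3T^3e^{-2B}\le1/(N^2T).\qquad\square$$

### Proof of Lemma 12

Split the positions into ranges $[2^a,2^{a+1})$, of which there are at most $B$. A live pair $(n,x)$ has $\sum_{l<n}q_l(x)\le B$. For two live pairs in one range, (2) applied to the first $2^a-1$ entries gives $(2^a-1)\|x-x'\|^2\le16B$. Since $\|x-x'\|^2\le4$, we get $2^a\|x-x'\|^2\le20B$. This proves the distance bound.

Let $(n^*,x^*)$ be a live pair with the largest position in the range. For every live $(n,x)$ in the range and every $l$,

$$q_l(x)\le\mu_l:=2q_l(x^*)+10B\,2^{-a},\qquad\text{and}\qquad\sum_{l<n^*}\mu_l\le22B .$$

Group the positions $n\le n^*$ of the range by the value of $\lfloor2\sum_{l<n}\mu_l\rfloor$. This gives at most $45B$ intervals. If $(n,x)$ is live and $n$ lies in the interval $I$, then $\sum_{n\le l<\max I}q_l(x)<1/2$. Hence $W_{\max I}(x)\ge W_n(x)/2$.

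Finally, if $(l+1,x)$ is live and $l+1$ lies in the range, then $l<n^*$ and $q_l(x)\le\mu_l$. Summing over the ranges gives the last claim. □
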